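# OPTIMALITY CONDITIONS FOR BARRIER DESIGN IN THE STATIONARY QUANTUM DRIFT-DIFFUSION MODEL AT ARBITRARY VOLTAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unterreiter and Volkwein derived first-order conditions for optimal barriers in the stationary quantum drift diffusion (QDD) model under a surjectivity hypothesis which they left open. For a cuboid device in up to three dimensions and any applied voltage, we prove the constraint qualification at every design whose barrier can be raised on each cell of a sufficiently fine grid. In particular, if the control ranges over all non-negative $L^2$ barriers, every local solution has Lagrange multipliers. More is proved for ohmic contacts with equal densities and bounded sets of barriers. The grid can then be chosen independently of the voltage. Two-sided variations on a fine grid next to one contact suffice, and in one dimension three thin layers there suffice. For large voltages the state is unique and no condition on the variations is needed. An example shows that the hypothesis can fail if the barrier is varied only away from the contacts.

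**Key words.** Optimal control, quantum drift diffusion model, constraint qualification, Lagrange multipliers.

**Subject classifications.** 35J57, 49J20, 49K20.

## 1. Introduction

The current through a quantum diode is governed by the heights and widths of the barriers built into the crystal. Its most useful feature, negative differential resistance, appears away from thermal equilibrium, so a theory of barrier design should cover voltages that are not small. The stationary QDD model has solutions at every voltage [2, 13], whereas the uniqueness theorem in [12] requires small voltages. For design problems with the classical drift diffusion model see [4, 8].

Unterreiter and Volkwein [13] considered barriers depending on finitely many parameters. They proved that optimal barriers exist, and they derived an optimality system under the hypothesis, called (A8) there, that the linearized state equation is surjective. Whether it holds was left open. In the later work [11] on doping design for the QDD model, the adjoint system is used formally and the control-to-state map is defined for small voltages.

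This work gives conditions on the admissible barriers which imply the constraint qualification, and shows that some condition is needed.

- For all data admitted in [13], it is enough that the barrier can be raised on every cell of a fine grid (Theorem 4.6 a)). This yields multipliers at every local solution for non-negative $L^2$ barriers, either without an upper bound or with almost any constant upper bound (Corollary 4.7).
- For ohmic contacts with equal densities and a bounded set of barriers, the density has upper and positive lower bounds independent of the voltage, and the state is unique at large voltage (Theorem 2.2). Finitely many two-sided variations next to one contact, three if $d=1$, then give the constraint qualification at all voltages at once. At large voltage none are needed (Theorem 4.6 b)–d)).
- For suitable barriers and voltages, even arbitrary variations in a region away from the contacts do not give the constraint qualification (Theorem 4.8). Thus the hypothesis of [13] is false in general.

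For scalar semilinear equations, multipliers have been obtained without an invertible linearization by unique continuation in [3, 14], and for a one-sided constraint in [6, Chapter 2]. We follow their strategy of excluding abnormal multipliers. Here, however, the control acts on only one of three equations, and Theorem 4.8 shows that unique continuation from an interior region fails. Our main tool is an identity for the adjoint system in which the current does not appear (Lemma 4.5). The test functions in Appendix A.1 are stationary counterparts of two known facts about fourth-order quantum diffusion: its monotonicity in the square root of the density, and the estimate of $\int(\Delta\rho)^2/\rho$; see [9, 10].

Section 2 contains the model and the a-priori bounds, and Section 3 the control problem. The main results are in Section 4. The longer proofs are collected in the appendix.

## 2. The quantum drift diffusion model

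The device and its contacts are

$$W=]0,L_1[\times\dots\times]0,L_d[,\quad d\le 3,\qquad \Gamma_D=\{\mathbf x\in\partial W : x_1\in\{0,L_1\}\}.\tag{A1}$$

The rest $\Gamma_N$ of the boundary is insulating. We put $L=L_1$ and $\chi(\mathbf x)=x_1/L$. Integrals extend over $W$, $\|\cdot\|$ is the $L^2(W)$ norm, and $K$ is a generic constant. On
$$H_\circ=\{\varphi\in H^1(W):\varphi=0\text{ on }\Gamma_D\}$$
we have $\|\varphi\|\le\frac L\pi\|\nabla\varphi\|$.

For $a\in L^\infty(W)$ with $\inf a>0$, let $A_a=-\nabla\cdot(a\nabla)$ be the self-adjoint operator in $L^2(W)$ with form domain $H_\circ$, and let $G_a=A_a^{-1}$. The operator $G_a$ preserves non-negativity, and Stampacchia's truncation gives $\|G_ag\|_{L^\infty}\le K\|g\|/\inf a$.

Let $Z$ be the domain of $A_1$, normed by $\|\Delta\varphi\|$. Fourier expansion shows that $Z\hookrightarrow H^2(W)\hookrightarrow C^{0,1/2}(\overline W)$. In particular, $Z$ is compactly embedded in $C(\overline W)$.

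### 2.1. The model equations

The unknowns are the electron density $n=\rho^2$, the quasi-Fermi potential $F$ and the electrostatic potential $V$. Given the doping profile $C$ and the barrier $B$, they satisfy

$$-\nabla\cdot(n\nabla F)=0,\tag{2.1a}$$
$$-\varepsilon^2\Delta\rho=\rho\,(F-V-B-\log n),\tag{2.1b}$$
$$-\lambda^2\Delta V=n-C,\tag{2.1c}$$

with $(F,\rho,V)=(F_D,\rho_D,V_D)$ on $\Gamma_D$ and homogeneous Neumann conditions on $\Gamma_N$. As in [13], we assume

$$\varepsilon,\lambda>0,\quad C\in L^\infty(W),\quad F_D,\rho_D,V_D\in H^1(W)\cap L^\infty(W),\quad \inf\rho_D>0.\tag{A2}$$

We identify the boundary data with their harmonic extensions, so that for instance $\int\nabla\rho_D\cdot\nabla\varphi=0$ for $\varphi\in H_\circ$. The barriers belong to one of the sets
$$\mathcal B_R=\{B\in L^2(W): B\ge -R,\ \|B\|\le R\},\qquad R>0.$$

**Definition 2.1.** A *state* for $B$ is a weak solution $(F,\rho,V)\in(F_D,\rho_D,V_D)+(H_\circ\cap L^\infty(W))^3$ of (2.1) with $\inf\rho>0$.

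For bounded $B$ these are the $H^1$ solutions of [13], and at least one exists [13, Theorem 2.4 and (A.7)].

Some results concern ohmic contacts with equal densities and applied voltage $U\in\mathbb R$:

$$\rho_D\text{ is constant},\qquad F_D=V_D=U\chi.\tag{A3}$$

In this case we write $n_D=\rho_D^2$. The following theorem is proved in Appendix A.1.

**Theorem 2.2.** *Let (A1), (A2) hold and let $R>0$.*

*a) Every $B\in\mathcal B_R$ has a state. There are positive constants $\underline n,\overline n,K$ such that all states for all $B\in\mathcal B_R$ satisfy*
$$\underline n\le n\le\overline n,\qquad \|\rho-\rho_D\|_Z\le K.\tag{2.2}$$

*b) Let $(F_k,\rho_k,V_k)$ be states for $B_k\in\mathcal B_R$, with $B_k\rightharpoonup B$ in $L^2(W)$. Under (A3) we also allow voltages $U_k\to U$. Then there is a state $(F,\rho,V)$ for $B$ such that, along a subsequence, $\rho_k-\rho\rightharpoonup0$ in $Z$ and $(F_k,V_k)\to(F,V)$ in $H^1(W)^2$.*

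*c) Assume (A3) and fix $\lambda_1>0$. The constants in (2.2) can be chosen independently of $U\in\mathbb R$ and $\lambda\ge\lambda_1$. Moreover, $\|\rho-\rho_D\|_{L^\infty}\to0$ as $|U|\to\infty$, uniformly over these states.*

*d) Assume (A3). There are $U_0$, depending on $\lambda$, and $\lambda_0$, independent of $U$, such that every $B\in\mathcal B_R$ has exactly one state if $|U|\ge U_0$ or $\lambda\ge\lambda_0$.*

### 2.2. The current

The current density is $\vec J=n\nabla F$, and the current is
$$I=\int\vec J\cdot\nabla\chi.$$
This is the current of [13] up to a constant factor, which can be absorbed in the target and the weights of the cost. We shall often use the following consequence of (2.1a):

$$\int \phi(w)\,\vec J\cdot\nabla w=0\qquad\text{for } w\in H_\circ\cap L^\infty(W),\ \phi\in C(\mathbb R).\tag{2.3}$$

## 3. The optimal control problem

We make the following assumption on the controls.

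**(A4)** $\mathcal U$ is a separable Hilbert space, and $\mathcal U_{\rm ad}\subset\mathcal U$ is non-empty, closed and convex. The map $B:\mathcal U\to L^2(W)$ is continuously differentiable and weakly sequentially continuous. The functions $B(u)$, $u\in\mathcal U_{\rm ad}$, have a common constant lower bound.

All cuboids below are open and parallel to the axes. A *grid* on a cuboid $\omega\subset W$ is a finite family of disjoint cuboids $Q\subset\omega$, its cells, covering $\omega$ up to a null set. Its *mesh* is the length of the longest edge of a cell.

**Example 3.1.** a) With $\mathcal U=\mathbb R^\ell$ and $\|u\|_{\mathcal U}^2=\sum\beta_iu_i^2$ we obtain the smooth families of [13] with convex parameter sets.

b) Let $\mathcal U$ be $L^2(W)$, or the space of functions that are constant on the cells of a grid on $W$. Put $\|u\|_{\mathcal U}^2=\beta\|u\|^2$ with $\beta>0$, $B(u)=u$, and $\mathcal U_{\rm ad}=\{0\le u\le\bar u\}$ with a constant $\bar u\in\,]0,\infty]$. ◊

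We solve (2.1b) for the barrier, in the spirit of the exchange of state and control in [4]. For $\rho$ in
$$\mathcal O=\{\rho\in\rho_D+Z:\inf\rho>0\},$$
let $F[\rho]$ and $V[\rho]$ solve (2.1a) and (2.1c) with their boundary conditions. Let $I(\rho)$ be the resulting current, and put
$$\Lambda(\rho)=\varepsilon^2\frac{\Delta\rho}{\rho}-\log\rho^2+F[\rho]-V[\rho]\in L^2(W).$$
The states for $B$ correspond exactly to the solutions of $\Lambda(\rho)=B$.

**Lemma 3.2.** *Under (A1), (A2), the maps $\Lambda$ and $I$ are smooth on $\mathcal O$. For $\rho\in\mathcal O$, multiplication by $\rho$ is bounded on $H_\circ$, with a bound depending only on $W$, $\|\rho\|_{L^\infty}$ and $\|\Delta\rho\|$. The substitution $w=2\eta/\rho$ maps $Z$ onto the domain of $A_n$, and*

$$\Lambda'(\rho)\eta=\varepsilon^2\frac{\rho\Delta\eta-\eta\Delta\rho}{n}+f-v-w=-\frac{\varepsilon^2}{2n}A_nw+f-v-w,\tag{3.1}$$
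$$I'(\rho)\eta=\int(w\vec J+n\nabla f)\cdot\nabla\chi.$$

*Here $v=\lambda^{-2}G_1(nw)$, and $f\in H_\circ$ solves*
$$\int n\nabla f\cdot\nabla\varphi=-\int w\vec J\cdot\nabla\varphi\qquad\text{for }\varphi\in H_\circ.\tag{3.2}$$
*The operator $\Lambda'(\rho):Z\to L^2(W)$ is Fredholm of index zero.*

*Proof.* The logarithm and the reciprocal are smooth on the uniformly positive elements of $L^\infty(W)$. So is $n\mapsto F\in H^1(W)$, which is obtained by inverting an isomorphism $H_\circ\to H_\circ'$ that depends linearly on $n$. Differentiation gives (3.2), the formula for $I'$ and the first formula in (3.1).

In that formula, $\eta\mapsto\varepsilon^2\Delta\eta/\rho$ is an isomorphism $Z\to L^2(W)$. The remaining terms are bounded in $L^2(W)$ by $K\|\eta\|_{L^\infty}$, hence compact on $Z$.

For $\eta,\varphi\in H_\circ\cap L^\infty(W)$ the product rule gives
$$\int n\nabla\frac\eta\rho\cdot\nabla\frac\varphi\rho=\int\Big(\nabla\eta\cdot\nabla\varphi-\nabla\rho\cdot\nabla\frac{\eta\varphi}\rho\Big)=\int\Big(\nabla\eta\cdot\nabla\varphi+\frac{\Delta\rho}\rho\eta\varphi\Big).$$
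The domains of $A_1$ and $A_n$ consist of bounded functions. Therefore $\eta\in Z$ if and only if $\eta/\rho$ is in the domain of $A_n$, and then $A_n(\eta/\rho)=\eta\Delta\rho-\rho\Delta\eta$.

Finally, the choice $\eta=\varphi=\rho\psi$ yields
$$\|\nabla(\rho\psi)\|^2\le\int n|\nabla\psi|^2+\|\rho\Delta\rho\|\,\|\psi\|_{L^4}^2$$
for bounded $\psi\in H_\circ$, and by density for all $\psi\in H_\circ$. □

Given a target current $I_d$, we study

$$\min\ J(\rho,u)=\tfrac12|I(\rho)-I_d|^2+\tfrac12\|u\|_{\mathcal U}^2\quad\text{s.t.}\quad(\rho,u)\in\mathcal O\times\mathcal U_{\rm ad},\quad\Lambda(\rho)=B(u).\tag{P}$$

Local solutions are understood in the topology of $Z\times\mathcal U$.

**Theorem 3.3.** *Under (A1), (A2), (A4), problem (P) has a global solution.*

*Proof.* Feasible points exist by Theorem 2.2 a). Along a subsequence of a minimizing sequence we have $u_k\rightharpoonup u\in\mathcal U_{\rm ad}$. Then $B(u_k)\rightharpoonup B(u)$, and all $B(u_k)$ lie in one set $\mathcal B_R$. Theorem 2.2 b) gives a feasible limit $(\rho,u)$ with $I(\rho_k)\to I(\rho)$ along a further subsequence. It is optimal because the norm is weakly lower semicontinuous. □

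## 4. First-order necessary optimality conditions

Throughout this section (A1), (A2) and (A4) hold. At a feasible point $(\rho,u)$, the admissible variations of the barrier form the convex cone
$$\mathcal T=\{tB'(u)(\tilde u-u):t\ge0,\ \tilde u\in\mathcal U_{\rm ad}\}.$$

**Definition 4.1.** A feasible point is *regular* if $\Lambda'(\rho)Z+\mathcal T=L^2(W)$.

This is the condition of Zowe and Kurcyusz [15]. Let $\mathcal K(\rho)$ be the orthogonal complement of $\Lambda'(\rho)Z$ in $L^2(W)$. It has finite dimension, and regularity means that $\mathcal T$ projects onto all of it. In finite dimensions, a convex cone other than the whole space lies in a half-space. Hence a point is regular if and only if

$$q\in\mathcal K(\rho),\quad \int qb\ge0\ \text{ for all } b\in\mathcal T\quad\Longrightarrow\quad q=0.\tag{4.1}$$

For $\sigma\in\mathbb R$ we consider the adjoint system for $(p_F,\psi,p_V)\in H_\circ^3$,

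$$-\nabla\cdot\big(n\nabla(p_F+\sigma\chi)\big)=n\psi,\tag{4.2a}$$
$$-\frac{\varepsilon^2}2\nabla\cdot(n\nabla\psi)+n(\psi-p_V)+\vec J\cdot\nabla(p_F+\sigma\chi)=0,\tag{4.2b}$$
$$-\lambda^2\Delta p_V+n\psi=0,\tag{4.2c}$$

in the weak sense, with test functions in $H_\circ\cap L^\infty(W)$. With $p_\rho=\rho\psi\in H_\circ$ and $\sigma=I-I_d$, this is the adjoint system of [13, Proposition 4.4].

**Lemma 4.2.** *A function $q\in L^2(W)$ satisfies $\int q\,\Lambda'(\rho)\eta=\sigma I'(\rho)\eta$ for all $\eta\in Z$ if and only if $q=n\psi$ for a solution of (4.2).*

*Proof.* Put $\psi=q/n$, define $p_F,p_V$ by (4.2a) and (4.2c), and let $p=p_F+\sigma\chi$. The function $p$ is bounded, since $p-G_nq$ obeys the maximum principle. By (2.1a), we have $\int w\vec J\cdot\nabla p=-\int p\vec J\cdot\nabla w$ for bounded $w\in H_\circ$.

Testing (4.2a) with $f$ and (3.2) with $p_F$, and using $\int qv=-\int np_Vw$, we find
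$$\sigma I'(\rho)\eta-\int q\,\Lambda'(\rho)\eta=\frac{\varepsilon^2}2\int\psi A_nw+\int n(\psi-p_V)w-\int p\vec J\cdot\nabla w.$$
Let $\hat\psi\in H_\circ$ solve
$$\frac{\varepsilon^2}2\int n\nabla\hat\psi\cdot\nabla w=\int p\vec J\cdot\nabla w-\int n(\psi-p_V)w\qquad\text{for } w\in H_\circ.\tag{4.3}$$
The preceding expression then equals $\frac{\varepsilon^2}2\int(\psi-\hat\psi)A_nw$. As $A_n$ is onto, it vanishes for all $\eta$ exactly when $\psi=\hat\psi$. This means that $\psi\in H_\circ$ and (4.2b) holds. □

**Remark 4.3.** For $d=1$, the linearization in [13] is a compact perturbation of an isomorphism in the state variables. By the Fredholm alternative it is onto if and only if no non-zero solution of (4.2) with $\sigma=0$ has $n\psi\perp B'(u)\mathcal U$. So for interior $u$, the hypothesis of [13] is equivalent to Definition 4.1.

For $d\ge2$, that hypothesis cannot hold in the spaces chosen in [13], because traces of bounded functions do not exhaust $H^{1/2}(\Gamma_D)$. Definition 4.1 removes this obstruction.

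**Proposition 4.4.** *Let $(\rho,u)$ be a regular local solution of (P). Then (4.2) with $\sigma=I(\rho)-I_d$ has a solution such that*
$$\langle u,\tilde u-u\rangle_{\mathcal U}+\int\rho p_\rho\,B'(u)(\tilde u-u)\ge0\qquad\text{for all }\tilde u\in\mathcal U_{\rm ad}.\tag{4.4}$$

*Proof.* We use the theorem of [15]. If $x$ locally minimizes a $C^1$ functional on a closed convex set $S$ subject to a $C^1$ constraint $e=0$ between Banach spaces, and $e'(x)$ maps $\mathbb R_+(S-x)$ onto the target space, then a Lagrange multiplier exists. Applied to $e=B(u)-\Lambda(\rho)$, it gives a multiplier $q\in L^2(W)$. Stationarity in $\rho$ is the equation of Lemma 4.2, and the condition in $u$ is (4.4). □

The next identity holds at every voltage.

**Lemma 4.5.** *Every $q\in\mathcal K(\rho)$ satisfies*
$$\frac{\varepsilon^2}2\int\frac{q^2}n+\int n|\nabla G_nq|^2+\frac1{\lambda^2}\int n\,(G_1q)(G_nq)=0.\tag{4.5}$$
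*In particular, every non-zero $q\in\mathcal K(\rho)$ changes sign.*

*Proof.* In (4.2) we have $\sigma=0$, $p_F=G_nq$ and $p_V=-\lambda^{-2}G_1q$. Test (4.2b) with $p_F$. The term $\int p_F\vec J\cdot\nabla p_F$ vanishes by (2.3). By (4.2a),
$$\int n\nabla\psi\cdot\nabla p_F=\int n\psi^2,\qquad\int n\psi p_F=\int n|\nabla p_F|^2.$$
This proves (4.5). If $q$ has one sign, all three terms are non-negative, so $q=0$. □

We can now state the main result.

**Theorem 4.6.** *Let $R>0$, take $\underline n,\overline n$ from (2.2), and put*
$$h_0=\frac{\pi^4\varepsilon^2\lambda^2\,\underline n}{4L^3\,\overline n^{\,2}}.$$
*A feasible point $(\rho,u)$ with $B(u)\in\mathcal B_R$ is regular under the following condition.*

*a) There is a grid on $W$ of mesh less than $h_0$ such that $\mathbf 1_Q\in\mathcal T$ for all cells $Q$, or $-\mathbf 1_Q\in\mathcal T$ for all cells $Q$.*

*If (A3) holds, then $h_0$ can be chosen independently of $U$, and each of the following conditions is also sufficient.*

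*b) $|U|\ge U_0$ or $\lambda\ge\lambda_0$. In this case $\Lambda'(\rho)$ is invertible.*

*c) $|B(u)|\le R$, the cuboid $\omega\subset W$ has a face in $\Gamma_D$, and $\pm\mathbf 1_Q\in\mathcal T$ for all cells of a grid on $\omega$ of mesh less than $h_1$.*

*d) $d=1$, and $\pm b_1,\pm b_2,\pm b_3\in\mathcal T$, where $b_i\ge0$, $b_i\ne0$, and $b_i$ vanishes outside an open interval $Q_i$. The three intervals are disjoint and lie within distance $h_2$ of the same contact.*

*The constants $h_1,h_2>0$ depend only on $W,\varepsilon,\lambda,C,\rho_D,R$ and, for $h_1$, on $\omega$. In each of the four cases, a local solution satisfies (4.2) and (4.4).*

*Proof.* Parts b), c) and d) are proved in Appendices A.1, A.2 and A.3.

For a), suppose that $q\ne0$ violates (4.1). Let $h$ be the mesh, and let $\bar q$ be the function equal to the mean of $q$ on each cell. Replacing $q$ by $-q$ if necessary, we have $\bar q\ge0$. Put $\tilde q=q-\bar q$. Poincaré's inequality on the cells gives $|\int\tilde q\varphi|\le\frac h\pi\|q\|\|\nabla\varphi\|$. Thus, for $a\in\{1,n\}$ and $g\in L^2(W)$,
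$$\|G_a\tilde q\|\le\frac{Lh\,\|q\|}{\pi^2\inf a},\qquad\|G_ag\|\le\frac{L^2\|g\|}{\pi^2\inf a}.$$
Since $(G_1\bar q)(G_n\bar q)\ge0$, we have
$$(G_1q)(G_nq)\ge(G_1\tilde q)(G_nq)+(G_1\bar q)(G_n\tilde q).$$
Inserting this in (4.5) and using $\|\bar q\|\le\|q\|$ yields
$$\frac{\varepsilon^2}{2\overline n}\|q\|^2\le\frac{2\overline nL^3h}{\pi^4\lambda^2\underline n}\|q\|^2.$$
Hence $h\ge h_0$, a contradiction. □

Condition a) needs only one-sided variations, so the lower bound on the barrier may be active anywhere. The next result does not use (A3).

**Corollary 4.7.** *Consider Example 3.1 b).*

*a) If $\mathcal U=L^2(W)$ and $\bar u=\infty$, every local solution satisfies (4.2) and (4.4). In particular, $u=\max\{0,-\rho p_\rho/\beta\}$.*

*b) Fix $0<\bar u_0<\infty$ and $R=\bar u_0|W|^{1/2}$. Let $\mathcal U$ be $L^2(W)$ or the space belonging to a grid of mesh less than $h_0$. Then for almost every $\bar u\in\,]0,\bar u_0[$, every local solution satisfies (4.2) and (4.4).*

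*Proof.* In a), the cone $\mathcal T$ contains all non-negative functions, so Theorem 4.6 a) applies with any $R>\|u\|$.

For b) we use Clarke's calmness argument [5]. Let $N$ range over a countable base of open sets of $\mathcal O\times\mathcal U$, and put
$$m_N(t)=\inf\{J(\rho,u):(\rho,u)\in N,\ \Lambda(\rho)=u,\ 0\le u\le t\}.$$
These functions are non-increasing. So for almost every $\bar u$, each $m_N$ is either infinite or differentiable at $\bar u$.

Let $x$ be a local solution for such a $\bar u$, and choose $N\ni x$ with $J(x)=m_N(\bar u)$. Then $m_N(\bar u+t)\ge J(x)-Kt$ for small $t\ge0$. Consequently, $(x,0)$ locally minimizes $J+Kt$ subject to the state equation, with controls in the closed convex set
$$\{(u,t):t\ge0,\ 0\le u\le\bar u+t\}.$$
For this problem $\mathcal T$ contains every $\mathbf 1_Q$, so $(x,0)$ is regular by Theorem 4.6 a). The multiplier from [15] satisfies (4.2), and variations with $t=0$ give (4.4). □

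Condition c) of Theorem 4.6 allows $\omega$ to be arbitrarily small. The requirement that it reach a contact cannot be dropped, as we prove in Appendix A.4.

**Theorem 4.8.** *Let $W,\varepsilon,\lambda,C$, a constant $\rho_D>0$ and $0<\delta<L/2$ be given. There are a voltage $U>0$ in (A3), a barrier $B^*\in L^\infty(W)$, a state for $B^*$ with density $(\rho^*)^2$, and a non-zero $q\in\mathcal K(\rho^*)$ which vanishes on the slab $\{\delta\le x_1\le L-\delta\}$.*

*Consequently, suppose that $0\in\mathcal U_{\rm ad}$, $B(0)=B^*$, and $B(u)=B^*$ outside the slab for all $u$. Then $(\rho^*,0)$ is a global solution of (P) for $I_d=I(\rho^*)$, and it is not regular. In fact $\Lambda'(\rho^*)Z+B'(0)\mathcal U\ne L^2(W)$.*

**Remark 4.9.** Theorem 4.8 concerns the constraint qualification and does not assert that multipliers fail to exist. No sign is claimed for $B^*$. The constants $h_0,h_1,h_2$ have not been optimized and may be very small for realistic devices.

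## Appendix A

### A.1. Proof of Theorem 2.2 and Theorem 4.6 b)

*Step 1: bounds for given boundary data.* Consider a state for $B\in\mathcal B_R$. The maximum principle gives $\|F\|_{L^\infty}\le\|F_D\|_{L^\infty}$ and
$$V=V_D+\lambda^{-2}G_1(n-C)\ge-K.$$
Hence $F-V-B\le K$. Testing (2.1b) with $(\rho-k)^+$, where $k\ge\sup\rho_D$ and $\log k^2\ge K$, gives $\rho\le k$. It follows that $|V|\le K$ and $\|\Delta\rho\|\le K$.

The function $y=-\log\rho$ satisfies, weakly,
$$-\Delta y=\frac{\Delta\rho}\rho-|\nabla y|^2\le\varepsilon^{-2}(K+|B|).$$
Thus $y\le-\log\inf\rho_D+\varepsilon^{-2}G_1(K+|B|)\le K$, which proves (2.2). The constants are uniform for $\lambda\ge\lambda_1$ and, under (A3), for $U$ in bounded sets.

*Step 2: compactness and existence.* In the situation of b), a subsequence of $\rho_k-\rho_D$ converges weakly in $Z$, hence uniformly. Then $F_k$ and $V_k$ converge in $H^1(W)$, and we can pass to the limit in (2.1). This proves b). Applying b) to the bounded barriers $\min\{B,k\}$ completes the proof of a).

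*Step 3: an estimate free of the voltage.* Assume (A3). In Steps 3 and 4, constants are independent of $U$ and of $\lambda\ge\lambda_1$. Put
$$z=F-V-\log(n/n_D)\in H_\circ,\qquad\tilde B=B+\log n_D,$$
so that $-\varepsilon^2\Delta\rho=\rho(z-\tilde B)$. We test this equation with $z$. By (2.1a),
$$\int\nabla\rho\cdot\nabla F=\int\vec J\cdot\nabla(\rho_D^{-1}-\rho^{-1})=0.$$
Together with (2.1c), this gives
$$\int\rho(z-\tilde B)z=-\frac{\varepsilon^2}{\lambda^2}\int(n-C)(\rho-\rho_D)-2\varepsilon^2\int\frac{|\nabla\rho|^2}\rho.$$
We use $2(z-\tilde B)z=(z-\tilde B)^2+z^2-\tilde B^2$ and $2(n-C)(\rho-\rho_D)\ge\rho^3-K$. With $M=\max\rho\ge\rho_D$ and $\theta=\rho/M\le1$, we obtain
$$\int\theta(z-\tilde B)^2+\int\theta z^2+\frac{\varepsilon^2M^2}{\lambda^2}\int\theta^3\le K.\tag{A.1}$$

The first term bounds $\varepsilon^4\|\Delta\theta\|^2$, so $\theta$ is bounded in $H^2(W)$ and in $C^{0,1/2}(\overline W)$. Since $\max\theta=1$, we get $\int\theta^3\ge1/K$. Then (A.1) gives $M^2\le K\lambda^2$, and therefore $\|V-U\chi\|_{L^\infty}\le K$.

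*Step 4: large voltages.* The function $\zeta=z+(V-U\chi)+\log\theta^2$ satisfies $\nabla F=U\nabla\chi+\nabla\zeta$, and $\|\theta\zeta\|\le K$ by Step 3. For $\varphi\in C_c^\infty(W)$, equation (2.1a) gives
$$\frac UL\int\theta^2\partial_1\varphi=\int\theta\zeta\,(2\nabla\theta\cdot\nabla\varphi+\theta\Delta\varphi).$$
The right-hand side is bounded for fixed $\varphi$.

Take any sequence of states with $|U_k|\to\infty$. A subsequence of $\theta_k$ converges uniformly, and the identity shows that the limit does not depend on $x_1$. The limit is constant on $\Gamma_D$ and has maximum one, so it equals one. Hence $\rho_D/M_k\to1$ and $\rho_k\to\rho_D$ uniformly.

This proves the convergence in c). Since $\|\Delta\rho\|=M\|\Delta\theta\|$, it also proves (2.2) for large $|U|$. Step 1 covers the remaining voltages.

*Step 5: a uniqueness criterion.* By c), we can choose $U_0$ and $\lambda_0$ with the following property. If $|U|\ge U_0$ or $\lambda\ge\lambda_0$, the densities of all states take values in a common interval $[\alpha,\gamma]$ with
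$$L^2\gamma(\gamma-\alpha)<2\pi^2\lambda^2\alpha.\tag{A.2}$$

Suppose that $a,\tilde a$ take values in $[\alpha,\gamma]$ and that $f,v,w\in H_\circ$ satisfy
$$\int a\nabla f\cdot\nabla w=0,\qquad\frac{\varepsilon^2}2A_aw=a(f-v-w),\qquad\lambda^2A_1v=\tilde aw.\tag{A.3}$$
We claim that $w=0$. Testing the second equation with $f-v-w$ gives
$$\int a|\nabla w|^2\le-\int a\nabla w\cdot\nabla v.$$
The third equation gives $\int\nabla w\cdot\nabla v\ge0$ and $\|\nabla v\|\le\frac{L^2\gamma}{\pi^2\lambda^2}\|\nabla w\|$. Therefore
$$\alpha\|\nabla w\|^2\le-\int\Big(a-\frac{\alpha+\gamma}2\Big)\nabla w\cdot\nabla v\le\frac{L^2\gamma(\gamma-\alpha)}{2\pi^2\lambda^2}\|\nabla w\|^2,$$
and (A.2) proves the claim.

*Step 6: uniqueness and invertibility.* For two states with the same barrier put
$$f=F_1-F_2,\quad v=V_1-V_2,\quad w=\log(n_1/n_2),\quad a=\rho_1\rho_2,$$
and let $\tilde a$ be the logarithmic mean of $n_1$ and $n_2$.

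Since $a=n_1e^{-w/2}=n_2e^{w/2}$, the first equation in (A.3) follows from (2.3). The second follows by testing the two equations (2.1b) with $\rho_2\varphi$ and $\rho_1\varphi$, respectively, and subtracting. The third is the difference of the equations (2.1c). Thus $w=0$, which proves Theorem 2.2 d).

If $\Lambda'(\rho)\eta=0$, then (3.1), (3.2) and (2.3) give (A.3) with $a=\tilde a=n$. So $\Lambda'(\rho)$ is injective. As its index is zero, Theorem 4.6 b) follows. □

### A.2. Proof of Theorem 4.6 c)

We use the following unique continuation principle, obtained by applying the Carleman estimate of [1] to each component. Let $\Omega$ be open and connected, and let $\mathbf p\in H^2_{\rm loc}(\Omega;\mathbb R^k)$ satisfy $|\Delta\mathbf p|\le K(|\mathbf p|+|\nabla\mathbf p|)$ locally. If $\mathbf p$ vanishes on a non-empty open set, then $\mathbf p=0$.

Below, $q=n\psi\in\mathcal K(\rho)$, and $\sigma=0$ in (4.2).

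*Step 1: $\mathcal K(\rho)=\{0\}$ if $U=0$.* In this case $\vec J=0$. Testing (4.2b) with $\psi$ and (4.2c) with $p_V$ gives
$$\frac{\varepsilon^2}2\int n|\nabla\psi|^2+\int n\psi^2+\lambda^2\|\nabla p_V\|^2=0.$$

*Step 2: if $B$ is bounded and $q=0$ on $\omega$, then $q=0$.* We may assume $U\ne0$. Choose a small ball $D$, centred in the relative interior of the face of $\omega$ on $\Gamma_D$, such that $D\cap W\subset\omega$ is a half-ball.

We have $\Delta\rho\in L^\infty(W)$, and the boundary data are constant on the contact. By elliptic regularity [7, Section 8.11], $\rho$ and $F$ are locally $C^{1,\alpha}$ in $W\cup(D\cap\Gamma_D)$, and $p_F,p_V$ are locally $C^{1,\alpha}$ in $D\cap\overline W$. Moreover, $F\in C^2(W)$ and $p_F,\psi,p_V\in H^2_{\rm loc}(W)$.

In $D\cap W$, equation (4.2b) reduces to
$$p_V=\nabla F\cdot\nabla p_F.\tag{A.4}$$
On $D\cap\Gamma_D$ this reads $\partial_1F\,\partial_1p_F=0$. The function $F$ is not constant and attains an extremum on the whole contact, so $\partial_1F\ne0$ there by Hopf's lemma [7, Lemma 3.4]. Hence both $p_F$ and $\nabla p_F$ vanish on $D\cap\Gamma_D$.

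The extension of $p_F$ by zero therefore lies in $H^2_{\rm loc}(D)$, and by (4.2a) it satisfies $|\Delta p_F|\le K|\nabla p_F|$ locally. Unique continuation gives $p_F=0$ in $D$, and (A.4) gives $p_V=0$ in $D\cap W$. Applying the principle once more, to $(p_F,\psi,p_V)$ in $W$, yields $q=0$.

*Step 3: a uniform estimate.* We claim that
$$\|\nabla q\|\le K_*\|q\|_{L^2(\omega)}\tag{A.5}$$
for all voltages, all $B\in\mathcal B_R$ with $|B|\le R$, all their states and all $q\in\mathcal K(\rho)$.

By Theorem 4.6 b), only $|U|\le U_0$ matters. Then $\|\vec J\|\le K$. Also $\|p_F\|_{L^\infty}+\|p_V\|_{L^\infty}\le K\|q\|$. From (4.3) we get $\|\nabla\psi\|\le K\|q\|$, and Lemma 3.2 gives $\|\nabla q\|\le K\|q\|$.

If (A.5) were false, there would be states $\rho_k$ and $q_k\in\mathcal K(\rho_k)$ with $\|q_k\|=1$ and $\|q_k\|_{L^2(\omega)}\to0$. Along a subsequence, $q_k\to q$ in $L^2(W)$, and the voltages, barriers and states converge as in Theorem 2.2 b). The limit barrier is bounded by $R$. The first formula in (3.1) shows that $\Lambda'(\rho_k)\eta\rightharpoonup\Lambda'(\rho)\eta$ in $L^2(W)$ for each $\eta\in Z$. So $q\in\mathcal K(\rho)$, $\|q\|=1$ and $q=0$ on $\omega$, contrary to Step 2.

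*Step 4: conclusion.* Put $h_1=\pi/K_*$. Under condition c), a function $q$ as in (4.1) has mean zero on each cell. Thus $\|q\|_{L^2(\omega)}\le\frac h\pi\|\nabla q\|$ with $h<h_1$. By (A.5), $\nabla q=0$, and $q=0$ because $q\in H_\circ$. □

### A.3. Proof of Theorem 4.6 d)

By symmetry we consider the left contact. By Theorem 4.6 b) and Step 1 of Appendix A.2, we may assume $0<|U|\le U_0$. The constant $j=nF'$ then satisfies $0<|j|\le K$. By (2.2), the functions $n$, $1/n$ and $n'$ are uniformly bounded.

Let $q=n\psi$ be as in (4.1), and put
$$g=n^2(\psi-p_V)+jnp_F'.$$
By (4.2), the functions $\psi$, $n\psi'$, $p_V'$ and $g$ are $C^1$, and
$$\frac{\varepsilon^2}2n(n\psi')'=g,\qquad g'=2nn'(\psi-p_V)+n^2(\psi'-p_V')-jn\psi.$$

Since $\int qb_i=0$, the function $\psi$ has a zero in each $Q_i$. Together with $\psi(0)=0$, this makes four zeros in $[0,h]$, where $h=h_2$. By Rolle's theorem, $\psi'$ has three zeros there, $g$ has two, and $g'$ has a zero $\xi$.

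Let $\alpha$ and $\gamma$ be the maxima of $|\psi'|$ and $|p_V'|$ on $[0,h]$. On this interval,
$$|\psi|\le h\alpha,\qquad|p_V|\le h\gamma,\qquad|p_V''|\le Kh\alpha.$$
From $g'(\xi)=0$ we get $|p_V'(\xi)|\le K(\alpha+h\gamma)$, and hence $\gamma\le K(\alpha+h\gamma)$. For small $h$ this gives $\gamma\le K\alpha$, and so $|g'|\le K\alpha$.

Integrating from a zero of $g$, and then from a zero of $n\psi'$, gives $|g|\le Kh\alpha$ and $\alpha\le Kh^2\alpha$. For $h_2$ small enough we conclude that $\alpha=\gamma=0$ and $g=0$ on $[0,h]$. As $j\ne0$, also $p_F'=0$ there. Uniqueness for the linear ordinary differential system (4.2) gives $q=0$. □

### A.4. Proof of Theorem 4.8

We construct the density first and read off the barrier afterwards. The density and the adjoint variables depend only on $x=x_1$.

*Step 1: reduction to a shooting problem.* Let $n>0$ be smooth on $[0,L]$ with $n(0)=n(L)=n_D$. For $\tau>0$ put
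$$\kappa=\frac2{\varepsilon^2},\qquad j=\frac{2\kappa\lambda^2}\tau,\qquad U=j\int_0^L\frac{dx}n.$$
Then $\rho^*=\sqrt n$ gives a state for the bounded barrier $B^*=\Lambda(\rho^*)$, and $nF'=j$.

For $y=(y_1,\dots,y_5)$ define the vector fields
$$\mathsf M(y)=(0,\,y_1-y_4,\,-y_1,\,0,\,0),\quad\mathsf N(y)=(y_2,\,2y_3,\,0,\,0,\,y_3),\quad\mathsf T(y)=(0,0,0,-y_3,0).$$
With $c=\tau^2n_D^2/(2\kappa\lambda^4)$ and the fourth unit vector $e_4$, consider

$$y'=\frac{\tau n}{\lambda^2}\mathsf M(y)+\frac{\kappa\lambda^2}{\tau n}\mathsf N(y)+\frac1\tau\big(\mathsf T(y)+c\,e_4\big),\qquad y(L/2)=(0,0,c,1,0).\tag{A.6}$$

Put $\psi=y_1$, $p_V=y_4$ and $p_F=(y_5-y_5(0))/\kappa$. Then
$$y_2=\frac{\tau n\psi'}{\kappa\lambda^2},\qquad y_3=\frac{\tau np_F'}{\lambda^2},$$
and the remaining equations of (A.6) give (4.2) with $\sigma=0$. The boundary conditions hold exactly when
$$\Phi:=\big(y_1(0),\ y_4(0),\ y_1(L),\ y_4(L),\ y_5(L)-y_5(0)\big)=0.$$

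On an interval containing $L/2$ on which $n=n_D$, the choice of $c$ gives $(y_1,\dots,y_4)=(0,0,c,1)$ and $y_5'=\tau n_D/(2\lambda^2)$. In particular $\psi=0$ there. It remains to find $n$, equal to $n_D$ on $[\delta,L-\delta]$, with $\Phi=0$.

*Step 2: thin layers.* The flows of the three fields change only the components shown below. With each flow we associate a layer of constant density.

| Flow | Action | Density | Thickness |
|---|---|---|---|
| $\mathsf M_t$ | $y_2\mapsto y_2+t(y_1-y_4)$, $\ y_3\mapsto y_3-ty_1$ | $\lambda^2\tau^{-3}$ | $\tau^2\lvert t\rvert$ |
| $\mathsf N_t$ | $y_1\mapsto y_1+ty_2+t^2y_3$, $\ y_2\mapsto y_2+2ty_3$, $\ y_5\mapsto y_5+ty_3$ | $\kappa\lambda^2\tau$ | $\tau^2\lvert t\rvert$ |
| $\mathsf T_t$ | $y_4\mapsto y_4-ty_3$ | $\lambda^2\tau^{-1}$ | $\tau\lvert t\rvert$ |

If a layer is rescaled to length $|t|$, its own field has coefficient one in (A.6), and all other terms have coefficients $O(\tau)$. Crossing the layer therefore acts as the listed flow up to $O(\tau)$, locally uniformly in $y$ and $t$. Here $t>0$ for a crossing to the right and $t<0$ for a crossing to the left.

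We place nine layers next to the left contact and five next to the right contact, with $n=n_D$ in between. As $\tau\to0$, the solution enters both stacks with the limiting value $(0,0,0,1,0)$.

Going to the left, the first seven layers are:

| Layer | Limiting value of $y$ after it |
|---|---|
| $\mathsf M_{-1}$ | $(0,1,0,1,0)$ |
| $\mathsf N_{-1}$ | $(-1,1,0,1,0)$ |
| $\mathsf M_{-1}$ | $(-1,3,-1,1,0)$ |
| $\mathsf T_{-36}$ | $(-1,3,-1,-35,0)$ |
| $\mathsf M_{-1}$ | $(-1,-31,-2,-35,0)$ |
| $\mathsf N_{-29/2}$ | $(28,27,-2,-35,29)$ |
| $\mathsf M_{-1/7}$ | $(28,18,2,-35,29)$ |

They are followed by $\mathsf N_{-t_1}$ and $\mathsf T_{-t_2}$.

Going to the right, the layers $\mathsf M_{t_3}$, $\mathsf N_{1/t_3}$, $\mathsf M_1$ lead to $(-1,-t_3-2,1,1,0)$. They are followed by $\mathsf N_{t_4}$ and $\mathsf T_{t_5}$.

Consequently, as $\tau\to0$, the map $\Phi$ converges locally uniformly in $t\in\,]0,\infty[^5$ to
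$$\Phi_0(t)=\big(2t_1^2-18t_1+28,\ \ 2t_2-35,\ \ t_4^2-(t_3+2)t_4-1,\ \ 1-t_5,\ \ t_4+2t_1-29\big).$$
This map vanishes at $t^*=(2,\tfrac{35}2,\tfrac{574}{25},25,1)$, where its Jacobian determinant has modulus $500$. So it has Brouwer degree $\pm1$ on a small ball $D$ around $t^*$.

Fix $\tau$ so small that the following two properties hold. First, $|\Phi-\Phi_0|<\frac12\min_{\partial D}|\Phi_0|$ on $\overline D$. Second, for $t\in\overline D$ all layers lie within distance $\delta/2$ of the contacts.

*Step 3: smoothing.* With a standard mollifier $\zeta_s$ supported in $[-s,s]$, replace the step function $n$ by
$$n_s=n_D+\zeta_s*\big((n-n_D)\mathbf 1_{[2s,L-2s]}\big).$$
For small $s$, this function is smooth and equals $n_D$ at both ends and on $[\delta,L-\delta]$. It obeys the same positive lower and upper bounds as $n$. It depends continuously on $t$ in $L^1$, and it tends to $n$ in $L^1$ as $s\to0$, uniformly for $t\in\overline D$.

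By Gronwall's lemma, the corresponding maps $\Phi_s$ are continuous and converge to $\Phi$ uniformly on $\overline D$. For small $s$ the degree of $\Phi_s$ is therefore $\pm1$, and $\Phi_s$ has a zero.

For this density, Step 1 and Lemma 4.2 give $q=n_s\psi\in\mathcal K(\rho^*)$ with $q=0$ on the slab. If $q$ were zero, (4.2c) would give $p_V=0$, contrary to $p_V(L/2)=1$.

Finally, for a family as in the theorem, $q$ is orthogonal to $\Lambda'(\rho^*)Z+B'(0)\mathcal U$. The point $(\rho^*,0)$ is a global solution because $J(\rho^*,0)=0$. □
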